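# Algebraic and nearly optimal rates for Fourier Functional Networks on Korobov spaces

Claude

*Autonomous unpublished manuscript*

**Keywords:** Neural network; Approximation theory; Fourier neural operator; Translation equivariance; Korobov space

**Abstract.** Liu, Liu, Zhou and Zhou (2025) approximated $\lambda$-Hölder functionals on a Korobov ball by Fourier Functional Networks with $M$ parameters. Their error bounds decay more slowly than every power of $M$. We show that these networks, which have one complex channel, constant biases and the ReLU activation, attain the rate $M^{-\lambda\min\{1,\alpha/2\}/d}$ for smoothness $\alpha\in(1,\infty]$ and dimension $d\ge3$. This rate is optimal up to a logarithmic factor. We also characterize when a rate $(\log M)^{-\lambda/p}$ holds uniformly in $d$, and find that smoothness plays no part. In both results the cost is governed by the translates of a single input, not by the whole ball. Weights and frequencies are unrestricted in magnitude.

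## 1. Introduction

Many learning problems in science take functions as inputs. Fourier neural operators (FNOs) were designed for such problems (Z. Li et al., 2020), and their universality is well understood (Kovachki, Lanthaler, & Mishra, 2021; Lanthaler, Li, & Stuart, 2023). The number of parameters they need is less well understood. We begin with the corresponding question on Euclidean spaces.

There, a ReLU network must grow polynomially in the inverse accuracy to approximate all Hölder functions (Yarotsky, 2017). With specially chosen activations, a network of fixed size reaches every accuracy (Yarotsky, 2021; Zhang, Shen, & Yang, 2022). The price in the magnitude and precision of its weights was quantified by B. Li, Shen, Yang, and Zhang (2026) and by Cheng, Wang, and Wang (2026).

For functionals, the usual method applies a network to finitely many linear measurements of the input. Under finite smoothness this gives logarithmic rates (Mhaskar & Hahm, 1997; Song, Fan, Chen, & Zhou, 2023), and ReLU networks of this form cannot give algebraic ones (Lanthaler & Stuart, 2023). Recent refinements exploit sparsity (J. Li, Huang, Feng, Zhou, & Kutyniok, 2026) or coordinate decay (Jiao, 2026). Schwab, Stein, and Zech (2023) obtained algebraic rates for Lipschitz operators by using special activations or nonstandard architectures. The work closest to ours is Liu et al. (2025). Their Fourier Functional Network is an FNO followed by convolutional blocks, and their proof uses the FNO as a linear projection.

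In this paper we use the nonlinearity of the same FNO layers. For $\lambda$-Hölder functionals, with $\beta=\min\{1,\alpha/2\}$ and the notation of Section 2, the rates compare as follows.

| Setting | Liu et al. (2025) | This paper | Optimality |
|---|---|---|---|
| Polynomial case, fixed $d\ge3$ | $(\log M/\log\log M)^{-\lambda/p}$ | $M^{-\lambda\beta/d}$ | up to $(\log M)^{\lambda\beta/d}$ |
| Exponential case, fixed $d\ge2$ | $\exp(-\tau_d(\log M)^{\theta})$, $\theta<1$ | $M^{-\lambda/d}$ | up to $(\log M)^{\lambda/d}$ |
| Polynomial case, uniformly in $d$ | $(\log M/\log\log M)^{-\lambda/p}$ for $p>2\max\{s_a,1/\alpha\}$ | $(\log M)^{-\lambda/p}$ for $p>2s_a$ | false for $p<2s_a$ |

There are two obstacles. The layers commute with translations, so they have no positional information. Also, a complex input fills the only channel, so there is no working memory. We obtain both from harmonics of the input itself. The FNO then computes Fourier coefficients of $x\mapsto F(f(\cdot+x))$ to any accuracy at a fixed size. What remains expensive is to evaluate this function at $x=0$, and our lower bounds show that this expense is unavoidable.

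Like Liu et al., we count nonzero parameters and treat Fourier coefficients as exact. Unlike theirs, our construction uses very large weights and frequencies, for which we give no bound. It is therefore consistent with the exponential lower bounds on bit complexity of Lanthaler (2024), and it is not a numerical method.

Section 2 defines the spaces and networks, Section 3 states the results, and Section 4 proves them. The FNO is constructed in the Appendix.

## 2. Definitions

### 2.1. Korobov space

Let $\|\cdot\|$ be the norm of the complex space $L_2(\mathbb T^d)$, where $\mathbb T=\mathbb R/\mathbb Z$. Write $e_h(x)=e^{2\pi ih\cdot x}$ and $\tau_xf=f(\cdot+x)$. Let $\Pi_R$ be the projection onto the frequencies in $R\subset\mathbb Z^d$. Let $\mathbb Z^d_+$ be the set of nonzero integer vectors whose first nonzero coordinate is positive.

Fix $1\ge a_1\ge a_2\ge\dots>0$, and put $s_a=\inf\{s>0:\sum_ja_j^s<\infty\}$. Set $r_j(0)=1$, and for integers $t\ne0$ set

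$$r_j(t)=\begin{cases}|t|^\alpha/a_j&\text{(polynomial case, }1<\alpha<\infty),\\ \vartheta^{|t|^{b_j}/a_j}&\text{(exponential case, }\alpha=\infty),\end{cases}$$

where $\vartheta>1$ and $b=\inf_jb_j>0$. With $r(h)=\prod_{j\le d}r_j(h_j)$, the unit ball of the Korobov space is

$$K_d=\Big\{f:\sum_{h}r(h)|\hat f(h)|^2\le1\Big\}.$$

Our rates depend on

$$\beta=\min\{1,\alpha/2\},\qquad \nu_j=r_j(1)^{-1/2}.$$

The sequence $\nu_j$ is nonincreasing, and $\nu_j=\sqrt{a_j}$ in the polynomial case. We have

$$r_j(t)\ge c_0|t|^{2\beta}\nu_j^{-2},\tag{1}$$

with $c_0=1$ in the polynomial case and $c_0=\inf_{t\in\mathbb N}t^{-2}\vartheta^{t^b-1}\in(0,1]$ in the exponential case. Let $j_0=\#\{j\le d:r_j(1)<2\}$. This is bounded in $d$ if $a_j\to0$.

For $0<\epsilon<1$, put $R(\epsilon,d)=\{h:r(h)<\epsilon^{-2}\}$. Then $\|f-\Pi_{R(\epsilon,d)}f\|\le\epsilon$ on $K_d$. Finally, define

$$n(\epsilon,d)=|R(\epsilon,d)|,\qquad m_j=\big\lceil(\nu_j/\epsilon)^{1/\beta}\big\rceil,\qquad N(\epsilon,d)=\prod_{j\le d}(2m_j-1).$$

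### 2.2. Fourier neural operator

Let $\sigma(t)=\max\{t,0\}$, extended to $\mathbb C$ by $\sigma(u+is)=\sigma(u)+i\sigma(s)$. A *filter* is a finitely supported function $P:\mathbb Z^d\to\mathbb C$, acting by $Pv=\sum_hP(h)\hat v(h)e_h$.

**Definition 1** (Liu et al., 2025). An FNO $\Psi$ of depth $L$ is given by $v_0=f$,

$$v_l=\sigma(w_lv_{l-1}+c_l+P_lv_{l-1})\quad(1\le l<L),$$

$$\Psi(f)=w'f+w_Lv_{L-1}+c_L+P_Lv_{L-1},$$

with filters $P_l$ and constants $w',w_l,c_l\in\mathbb C$. Its size is $L$ plus the number of nonzero values among $w',w_l,c_l,P_l(h)$.

Every layer commutes with translations, so

$$\widehat{\Psi(\tau_xf)}(k)=e_k(x)\,\widehat{\Psi(f)}(k).\tag{2}$$

The next proposition shows that any continuous features with this symmetry can be extracted at the frequencies in $\mathbb Z^d_+$. The size needed does not depend on the accuracy.

**Proposition 1.** *Let $R=-R\ni0$ and $\Lambda\subset\mathbb Z^d_+$ be finite sets of frequencies, and let $X=\{f:f=\Pi_Rf,\ \|f\|\le1\}$. For $k\in\Lambda$, let $g_k:X\to\mathbb C$ be continuous with $g_k(\tau_xf)=e_k(x)g_k(f)$. For every $\delta>0$ there is an FNO $\Psi$ of size at most $C|R|^2+|\Lambda|$, with $w'>0$, such that whenever $\|f\|\le1$,*

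$$\widehat{\Psi(f)}(0)=w'\hat f(0),\qquad \big|\widehat{\Psi(f)}(k)-g_k(\Pi_Rf)\big|\le\delta\quad(k\in\Lambda).$$

*The constant $C$ is absolute.*

The proof is in the Appendix.

### 2.3. Fourier functional network

Let $\Gamma$ return the smallest coordinate of a vector. By Lemma 1 of Liu et al. (2025), on bounded sets it is computed by a convolutional network with logarithmically many weights.

**Definition 2.** Let $\mathbf F(f)\in\mathbb R^{2q}$ list the real and imaginary parts of $q$ Fourier coefficients of $\Psi(f)$. A Fourier Functional Network is a finite sum

$$\Phi(f)=\sum_j\zeta_j\,\Gamma\big(\sigma(W_j\mathbf F(f)+\mathbf b_j)\big)$$

with real $\zeta_j,W_j,\mathbf b_j$. Its size is the size of $\Psi$, plus $q$, plus the number of nonzero entries of all $\zeta_j,W_j,\mathbf b_j$.

**Remark 1.** Liu et al. give every $W_j$ exactly $4q^2+2q$ rows, the number needed by their interpolation formula. We allow any number of rows, and this is the only difference in architecture. Our blocks have one or six rows. Padding them with zero rows and large biases produces their exact format and turns size $M$ into $O(M^3)$. The rates in Theorems 2 and 3 then remain algebraic, with a third of the exponent, and Corollary 1 is unchanged. The lower bounds cover both formats.

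## 3. Main results

For $F:L_2(\mathbb T^d)\to\mathbb R$, let $\omega_F(t)=\sup\{|F(f)-F(g)|:\|f-g\|\le t\}$.

**Theorem 1.** *Let $d\in\mathbb N$ and $0<\epsilon<1$, and let $F$ be continuous. There is a Fourier Functional Network $\Phi$ of size at most*

$$C\big(n(\epsilon,d)^2+\epsilon^{-2}+N(\epsilon,d)\big)$$

*such that*

$$\sup_{f\in K_d}|F(f)-\Phi(f)|\le C\sqrt{(1+j_0)/c_0}\;\omega_F(\epsilon).$$

*The constant $C$ is absolute.*

To reach the scale $\epsilon$, Theorem 1 of Liu et al. (2025) requires a size of order at least $\epsilon^{-2n}$, where $n=n(\epsilon,d)$. Here the dependence on $n$ is quadratic.

To discuss optimality, fix a continuous, nondecreasing, subadditive function $\omega$ with $\omega(0)=0$, such as $\omega(t)=t^\lambda$ with $0<\lambda\le1$. For integers $M\ge4$ put

$$E_d(M)=\sup_{F:\ \omega_F\le\omega}\ \inf_{\operatorname{size}\Phi\le M}\ \sup_{f\in K_d}|F(f)-\Phi(f)|.$$

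All our lower bounds come from the translates of one function.

**Lemma 1.** *Let $f_0\in K_d$, let $1\le D\le d$ and $Q\ge2$ be integers, and let $\mathcal X\subset(Q^{-1}\mathbb Z/\mathbb Z)^D\times\{0\}^{d-D}$. Suppose that $\|\tau_xf_0-\tau_{x'}f_0\|\ge\gamma$ for distinct $x,x'\in\mathcal X$. If $|\mathcal X|>C_1M\log(MQ^D)$, where $C_1$ is an absolute constant, then $E_d(M)\ge\omega(\gamma)/2$.*

In the next two theorems, the constants $c,C>0$ depend only on the space, including its dimension.

**Theorem 2 (Polynomial Case).** *If $d\ge3$, or if $d=2$ and $\alpha>2$, then*

$$c\,\omega\big((M\log M)^{-\beta/d}\big)\le E_d(M)\le C\,\omega\big(M^{-\beta/d}\big).$$

*If $d=2$ and $\alpha\le2$, the same holds with $M/\log^2M$ in place of $M$ on the right.*

**Theorem 3 (Exponential Case).** *If $d\ge2$, then*

$$c\,\omega\big((M\log M)^{-1/d}\big)\le E_d(M)\le C\,\omega\big(M^{-1/d}\big).$$

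For $d=1$ the proofs give $c\,\omega((M\log M)^{-\beta})\le E_1(M)\le C\,\omega(M^{-\beta/2})$ in both cases. We do not determine the exponent for $d=1$, and we do not close the logarithmic gaps.

To describe the dependence on the dimension, define

$$\mu_d(t)=\max_{1\le D\le d}(\nu_1\cdots\nu_D/t)^{1/D}.$$

This is the classical expression for the radius needed to cover an ellipsoid with semi-axes $\nu_1,\dots,\nu_d$ by $t$ balls (Gordon, König, & Schütt, 1987).

**Theorem 4 (All Dimensions).** *In both cases, for all $d$ and $M$,*

$$c\,\omega\big(\mu_d(M^2)\big)\le E_d(M)\le C\,\omega\big(\mu_d(M^{1/4})\big),$$

*where $c>0$ is absolute and $C$ depends only on $c_0$, $\nu_1$ and an upper bound for $j_0$.*

**Corollary 1.** *Let $\omega(t)=t^\lambda$ with $0<\lambda\le1$, and let $p>0$. Then*

$$\sup_dE_d(M)=O\big((\log M)^{-\lambda/p}\big)\quad\text{if and only if}\quad\nu_j=O(j^{-1/p}).$$

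*In the polynomial case this holds for every $p>2s_a$ and for no $p<2s_a$, whatever the value of $\alpha$.*

## 4. Proof of main results

We use the inequality $\omega(t)\le(1+t/\epsilon)\omega(\epsilon)$, which also holds for $\omega_F$, without further comment.

### 4.1. Error decomposition

The Fejér–Korovkin kernel

$$J_m(x)=\frac2{m+1}\Big|\sum_{l=1}^m\sin\Big(\frac{\pi l}{m+1}\Big)e^{2\pi ilx}\Big|^2$$

is an even probability density of degree $m-1$. Its Fourier coefficients lie in $[0,1]$, and $\hat J_m(1)=\cos(\pi/(m+1))$. Since $1-\cos t\theta\le t^2(1-\cos\theta)$ for integers $t$,

$$1-\hat J_m(t)\le\min\{1,5t^2/m^2\}\le5|t/m|^{2\beta}.$$

The product $J(x)=\prod_jJ_{m_j}(x_j)$ has $N(\epsilon,d)$ frequencies. By (1),

$$1-\hat J(h)\le\frac{5\epsilon^2}{c_0}\sum_{j:h_j\ne0}r_j(h_j)\le\frac{5(1+j_0)}{c_0}\,\epsilon^2r(h).$$

For the last step, the terms that are at least $2$ have sum at most their product. There are at most $j_0$ other terms, each at most $r(h)$. Hence, for $f\in K_d$,

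$$\int\|\tau_xf-f\|^2J(x)\,dx=2\sum_h|\hat f(h)|^2(1-\hat J(h))\le\frac{10(1+j_0)}{c_0}\epsilon^2.$$

Put $\tilde F(f)=\int F(\tau_xf)J(x)\,dx$ and $R=R(\epsilon,d)$. Applying the last estimate to $\Pi_Rf$ and using the Cauchy–Schwarz inequality gives

$$|F(f)-\tilde F(\Pi_Rf)|\le\Big(2+\sqrt{10(1+j_0)/c_0}\Big)\omega_F(\epsilon),\qquad f\in K_d.\tag{3}$$

Let $F_k(f)=\int F(\tau_xf)e_{-k}(x)\,dx$, and let $\Lambda_0$ be the set of frequencies of $J$ in $\mathbb Z^d_+$. Regarding $\hat f(0)$ as a constant function, we have

$$\tilde F(f)=F(\hat f(0))+I(f)+2\sum_{k\in\Lambda_0}\hat J(k)\operatorname{Re}F_k(f),\tag{4}$$

where $I(f)=F_0(f)-F(\hat f(0))$. On the set $X$ of Proposition 1, the functional $I$ is continuous, translation invariant and zero at constants. It satisfies $|I|\le\omega_F(1)\le2\omega_F(\epsilon)/\epsilon$.

### 4.2. Proof of Theorem 1

**Proof.** We may assume $0<\omega_F(\epsilon)<\infty$. Write $n=|R|$ and $N=N(\epsilon,d)$.

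We first choose the features. For $k\in\Lambda_0$ take $g_k=F_k$. For each $h\in R\setminus\{0\}$ choose integers $l_h^+,l_h^-$ so that all the frequencies $l_h^\pm h$ are distinct and lie in $\mathbb Z^d_+\setminus\Lambda_0$. Put

$$g_{l_h^\pm h}(f)=\sigma(\pm I(f))\,\frac{|\hat f(h)|}{\sum_{h'\in R\setminus\{0\}}|\hat f(h')|}\Big(\frac{\hat f(h)}{|\hat f(h)|}\Big)^{l_h^\pm},$$

with value zero when $\hat f(h)=0$. These functions are continuous on $X$, because $I$ vanishes at constants. All the $g_k$ have the symmetry required by Proposition 1, and

$$\sum_h|g_{l_h^\pm h}|=\sigma(\pm I).\tag{5}$$

Thus an FNO of size $O(n^2+N)$ supplies a fixed multiple of $\hat f(0)$ exactly, and all the $g_k(\Pi_Rf)$ to any accuracy $\delta$. We now build the three terms of (4) from these features.

For the first term, interpolate $z\mapsto F(z)$ on the unit disc of $\mathbb C=\mathbb R^2$ by piecewise linear elements of mesh $\epsilon$. As in Song et al. (2023) and Liu et al. (2025), the nodal function is

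$$\min\{\sigma(1\pm y_1),\ \sigma(1\pm y_2),\ \sigma(1\pm(y_1-y_2))\}.$$

It is supported in $[-1,1]^2$, and its integer translates form a partition of unity. The size is $O(\epsilon^{-2})$ and the error is at most $\omega_F(\sqrt2\epsilon)$.

For the second term, use

$$\sigma(\cos\theta)=\frac1\pi+\frac{\cos\theta}2-\frac2\pi\sum_{l=2,4,\dots}\frac{(-1)^{l/2}}{l^2-1}\cos l\theta.\tag{6}$$

Averaging over $S=\lceil\epsilon^{-1/2}\rceil\ge2$ equally spaced angles removes all frequencies not divisible by $S$. Therefore

$$\Big||z|-\frac\pi S\sum_{l=1}^S\sigma\big(\operatorname{Re}(ze^{2\pi il/S})\big)\Big|\le C\epsilon|z|.$$

By (5), we obtain $I$ with error at most $C\epsilon|I|\le2C\omega_F(\epsilon)$. The size is $O(n\epsilon^{-1/2})=O(n^2+\epsilon^{-2})$.

The third term is a linear form $\ell$ in the features. Writing $\ell=\sigma(\ell)-\sigma(-\ell)$ costs $O(N)$.

The function of the features just constructed is Lipschitz and does not depend on $\delta$. Choose $\delta$ so that the errors in the features contribute at most $\omega_F(\epsilon)$, and apply (3). ∎

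### 4.3. Proof of Lemma 1

**Proof.** We count sign patterns, as in the usual VC-dimension lower bounds (Yarotsky, 2017). Identity (2) removes the FNO from the count, and the rational grid removes the magnitude of its frequencies.

Suppose $E_d(M)<\omega(\gamma)/2$. For nonempty $S\subset\mathcal X$, the functional

$$F_S(f)=\omega\big(\min_{x\in S}\|f-\tau_xf_0\|\big)$$

has modulus at most $\omega$. Hence some network of size at most $M$ satisfies

$$S=\{x\in\mathcal X:\Phi(\tau_xf_0)<\omega(\gamma)/2\}.\tag{7}$$

Delete the blocks with $\zeta_j=0$, and those containing a row whose weights and bias all vanish. Absorb $|\zeta_j|$ into the other blocks. By (2),

$$\Phi(\tau_xf_0)=\sum_j\pm\min_{i\in I_j}\sigma(\ell_i(x)),$$

with at most $M$ rows $\ell_i$. Each nonzero weight or bias contributes to its row one term $A\cos(2\pi k\cdot x)+B\sin(2\pi k\cdot x)$. There are at most $M$ such terms, and only $Q^D$ different characters on the grid. Thus there are at most $(2M^2Q^D+1)^M$ ways to assign rows, blocks, signs and characters to the terms.

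Fix an assignment. Each $\ell_i(x)$ is then a linear form in at most $2M$ real coefficients. Recall that $T$ affine forms on $\mathbb R^W$ have at most $\sum_{i\le W}2^i\binom Ti\le(2T+1)^W$ sign vectors in $\{-,0,+\}^T$.

The signs of the at most $M^2|\mathcal X|$ forms $\ell_i(x)$ and $\ell_i(x)-\ell_{i'}(x)$ determine a linear formula for every $\Phi(\tau_xf_0)$. The signs of $|\mathcal X|$ further affine forms then determine the set (7). Since $|\mathcal X|\le Q^D$,

$$2^{|\mathcal X|}-1\le(2M^2Q^D+1)^{5M}.$$

This contradicts the hypothesis when $C_1$ is large enough. ∎

### 4.4. Proofs of Theorems 2 and 3

**Proof.** We have $N(\epsilon,d)\le3^d\epsilon^{-d/\beta}$. In the polynomial case, $R(\epsilon,d)$ lies in the hyperbolic cross $\prod_j\max\{1,|h_j|\}\le\epsilon^{-2/\alpha}$, so

$$n(\epsilon,d)\le C\epsilon^{-2/\alpha}\log^{d-1}(2/\epsilon).$$

In the exponential case, $n(\epsilon,d)\le C\log^{d/b}(2/\epsilon)$.

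Since $4/\alpha\le2/\beta$, the size in Theorem 1 is $O(\epsilon^{-\max\{d,2\}/\beta})$. The one exception is $d=2$, $\alpha\le2$, where there is an extra factor $\log^2(2/\epsilon)$. Solving for $\epsilon$ proves the upper bounds for large $M$. For bounded $M$, use the constant network $F(0)$, whose error is at most $\omega(1)$.

For the lower bounds, let $Q$ be the least power of two with $Q^d\ge C_2M\log M$, where $C_2$ is a large constant. The full grid $\mathcal X=(Q^{-1}\mathbb Z/\mathbb Z)^d$ then satisfies the cardinality condition of Lemma 1. Take

$$f_0(x)=c\sum_{j\le d}e^{2\pi ix_j}\quad\text{if }\beta=1,\qquad f_0(x)=cQ^{-\beta}\sum_{j\le d}\ \sum_{1\le2^l<Q}e^{2\pi i2^lx_j}\quad\text{if }\beta<1.$$

For a small $c>0$ independent of $Q$, we have $f_0\in K_d$.

In the first case, distinct grid translates are at least $4c/Q$ apart. In the second case, if $x_j\ne x_j'$, one of the indices $l$ gives $2^l(x_j-x_j')\equiv1/2\pmod1$. The translates are then at least $2cQ^{-\beta}$ apart. Lemma 1 completes the proof. ∎

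### 4.5. Proofs of Theorem 4 and Corollary 1

**Proof of Theorem 4.** Note that $\mu_d(t)\ge\nu_1/t$, and that $\mu_d(t)\le A\mu_d(At)$ for $A\ge1$.

For the upper bound, let $t\ge1$, $B=3c_0^{-1/2}$ and $\epsilon=B\mu_d(t)$. If $\epsilon\ge1$, a constant network has error at most $\omega(\epsilon)$. Otherwise let $D=\#\{j\le d:\nu_j>\epsilon\}$. For $j>D$ we have $m_j=1$, and $h_j=0$ for all $h\in R(\epsilon,d)$. By (1) and $\beta>1/2$,

$$\max\{n(\epsilon,d),N(\epsilon,d)\}\le\prod_{j\le D}(B\nu_j/\epsilon)^{1/\beta}\le t^2.$$

Theorem 1 gives error $C\omega(\mu_d(t))$ at size $C\nu_1^{-2}t^4$. Take $t$ to be a small multiple of $M^{1/4}$. Bounded $M$ is handled as in Section 4.4.

For the lower bound, let $t=C_3M^2$ with $C_3$ a large absolute constant. Let $D$ attain the maximum defining $\mu=\mu_d(t)$, and put

$$f_0(x)=D^{-1/2}\sum_{j\le D}\nu_je^{2\pi ix_j}\in K_d.$$

For $x,x'\in[0,1/2]^D$, the distance $\|\tau_xf_0-\tau_{x'}f_0\|$ is at least the Euclidean distance between their images under $x\mapsto(4\nu_jx_j/\sqrt D)_j$. These images fill a box of volume $2^Dt(\mu/\sqrt D)^D$. A Euclidean ball of radius $\mu/5$ has volume at most $(\mu/\sqrt D)^D$. A maximal separated set therefore gives at least $2^Dt$ translates at mutual distances at least $\mu/5$.

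Round the translation vectors to the grid with $Q=\lceil20\pi t\rceil$. Each translate moves by at most $\pi\nu_1/Q\le\mu/20$, so the distances remain at least $\mu/10$. For large $C_3$, we have $2^Dt>C_1M\log(MQ^D)$ for all $D$ and $M$. Lemma 1 gives $E_d(M)\ge\omega(\mu/10)/2$, and $\mu\ge\mu_d(M^2)/C_3$. ∎

**Proof of Corollary 1.** If $\nu_j\le Aj^{-1/p}$, then $j_0$ is bounded in $d$. Using $D!\ge(D/e)^D$, for $t>1$ we get

$$\mu_d(t)\le A\sup_{D\ge1}(e/D)^{1/p}t^{-1/D}\le C(\log t)^{-1/p}.$$

Theorem 4 gives the stated rate.

Conversely, take $d=D\ge2$ and $M=2^D$ in the lower bound. Since $\mu_D(4^D)\ge\nu_D/4$, the stated rate forces $\nu_D=O(D^{-1/p})$.

Finally, for a nonincreasing sequence, $a_j=O(j^{-2/p})$ holds when $p>2s_a$ and fails when $p<2s_a$. ∎

## Appendix

### A.1. A universal oscillatory integral

Storing a table of values in one number by Kronecker's theorem is an idea used by Yarotsky (2021) and Zhang et al. (2022). We combine it with stationary phase, so that the input need not be quantized.

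**Lemma 2.** *Let $Y\subset\mathbb R^D$ be compact, and set $y_{D+1}=y_{D+2}=1$. The functions*

$$y\mapsto\frac{B}{2\pi}\int_0^{2\pi}\cos\Theta(y,t)\,dt,\qquad\Theta(y,t)=\sum_{j=1}^{D+2}\lambda_jy_j\cos(n_jt),$$

*with real $B,\lambda_j$ and odd integers $n_j\ge3$, are dense in $C(Y;\mathbb R)$.*

**Proof.** All limits below are uniform on $Y$. By the Stone–Weierstrass theorem, it suffices to approximate a finite sum $\sum_ic_i\cos(\kappa_i\cdot y+\theta_i)$ with $c_i>0$ and distinct $\kappa_i$.

Take $A>\max_i|\kappa_i|_\infty$. As the odd integer $L$ grows, the curve $\kappa(t)=A(\cos L^jt)_{j=1}^D$, $0<t<\pi$, becomes dense in $[-A,A]^D$. We may therefore fix $L$ and assume $\kappa_i=\kappa(t_i)$ for distinct $t_i\in(0,\pi)$. Let $I_i$ be the interval of length $\pi c_i/B_0$ centered at $t_i$. For large $B_0$ these are disjoint subintervals of $(0,\pi)$, and our sum is arbitrarily close to

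$$\frac{B_0}\pi\sum_i\int_{I_i}\cos(\kappa(t)\cdot y+\theta_i)\,dt.\tag{8}$$

Let $Q$ be an odd prime, and put $z_l=2\pi l/Q$ for $1\le l\le(Q-1)/2$. Set $\varphi_l=\theta_i$ if $z_l\in I_i$, and $\varphi_l=\pi l$ if $z_l$ lies in none of the intervals. As $Q\to\infty$,

$$\frac{2B_0}Q\sum_l\cos(\kappa(z_l)\cdot y+\varphi_l)\tag{9}$$

tends to (8). Indeed, the terms inside the intervals form Riemann sums. The others form a bounded number of alternating sums of a smooth function, and contribute $O(1/Q)$. Fix a large $Q$.

The nontrivial $Q$-th roots of unity are linearly independent over $\mathbb Q$, and hence so are the numbers $\cos z_l$. By Kronecker's theorem, some real $A_1$ makes every $A_1\cos z_l$ arbitrarily close to $\varphi_l$ modulo $2\pi$. Put $\Theta_0(t)=\kappa(t)\cdot y+A_1\cos t$.

The phase $\cos Qt$ has nondegenerate critical points $\pi l/Q$. For smooth periodic $g$, stationary phase (Stein, 1993, Chapter VIII) gives

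$$\int_0^{2\pi}e^{iA_2\cos Qt}g(t)\,dt=\frac1Q\sqrt{\frac{2\pi}{A_2}}\sum_{l=0}^{2Q-1}e^{i(-1)^l(A_2-\pi/4)}g(\pi l/Q)+o(A_2^{-1/2}),$$

uniformly for $g$ in bounded subsets of $C^\infty$. Take $g=e^{i\Theta_0}$ and let $A_2\to\infty$ in $\pi/4+2\pi\mathbb N$. Since $\cos\Theta_0$ is even and $\pi$-periodic,

$$B_0\sqrt{\frac{A_2}{8\pi}}\int_0^{2\pi}\cos(\Theta_0(t)+A_2\cos Qt)\,dt\ \longrightarrow\ \frac{B_0}Q\cos\Theta_0(0)+\frac{2B_0}Q\sum_l\cos\Theta_0(z_l).$$

The first term is at most $B_0/Q$ in modulus, and the second is arbitrarily close to (9). All frequencies are odd. Replacing $t$ by $3t$ makes them at least $3$ without changing the integral. ∎

### A.2. Freeing the imaginary part

We call the following maps *elementary*:

$$v\mapsto wv+c+Pv,\qquad u+is\mapsto u+i\sigma(s),\qquad u+is\mapsto u.$$

On a uniformly bounded set of functions, each is a hidden layer up to an additive constant. To see this, add $B+iB$, $B$ or $B-iB$, respectively, before applying $\sigma$, with $B$ large. The next bias cancels the added constant. An elementary map thus has size at most $|\operatorname{supp}P|+3$.

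We use these maps to move the input into the real part, at high frequencies. That the high frequencies retain the information follows from the recurrence behind Prony's method.

**Lemma 3.** *Let $\ell,\tilde\ell$ be real trigonometric polynomials of degree at most one on $\mathbb R/2\pi\mathbb Z$, with positive means. Suppose that $\sigma(\ell)$ and $\sigma(\tilde\ell)$ have the same Fourier coefficients at eight consecutive integers. Then either $\ell=\tilde\ell$, or both are nonnegative everywhere.*

**Proof.** Let $g=\sigma(\ell)-\sigma(\tilde\ell)$. The distribution $g'''+g'$ is a combination of Dirac masses and their first derivatives at no more than four points. Its Fourier coefficients satisfy a linear recurrence of order at most eight with nonzero characteristic roots. Eight consecutive ones vanish, so all do. Thus $g$ is a trigonometric polynomial.

Suppose that one of the two functions, say $\ell$, takes a negative value. Then $\sigma(\ell)$ has two corners, and $\sigma(\tilde\ell)$ must have the same corners. As the means are positive, both vanish on the shorter arc between these points. Hence $g=0$. So $\ell=\tilde\ell$ on the longer arc, and therefore everywhere. ∎

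For $\gamma>0$, let $Z_\gamma$ be the compact set of pairs $(f,\tilde f)\in X^2$ such that $\|f-\tilde f\|\ge\gamma$ and at least one of $f,\tilde f$ has distance at least $\gamma$ from the constants.

**Lemma 4.** *Let $R,\Lambda,X$ be as in Proposition 1, and let $\gamma>0$. Some composition of elementary maps, of total size $O(|R|^2)$, sends each $f\in X$ to*

$$\sum_{h\in U}\operatorname{Re}(\xi_h(f)e_h),$$

*where $U\subset\mathbb Z^d_+\setminus\Lambda$, $|U|=O(|R|)$, and $\xi(f)\ne\xi(\tilde f)$ for all $(f,\tilde f)\in Z_\gamma$. The implied constants are absolute.*

**Proof.** For a real function $u$ and a finite set $U\subset\mathbb Z^d_+$, write $u_0$ for its mean and $u_U$ for its part with frequencies in $\pm U$.

At each stage, the state $u+is$ is a trigonometric polynomial depending continuously on $f\in X$. Its frequencies lie in a fixed finite symmetric set $V\ni0$. We also keep two sets $U,S\subset V\cap\mathbb Z^d_+$, which mark the useful components of $u$ and $s$. With tildes denoting the state for $\tilde f$, define on $Z_\gamma$

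$$\Delta_1=|u_0-\tilde u_0|+\|u_U-\tilde u_U\|+|s_0-\tilde s_0|+\|s_S-\tilde s_S\|,$$

$$\Delta_2=|u_0-\tilde u_0|+\|u_U-\tilde u_U\|+\|s_S\|+\|\tilde s_S\|.$$

*One step.* Suppose that $S\ne\emptyset$ and that $\Delta_1>0$ on $Z_\gamma$. At size $O(|V|)$ we remove one element from $S$ and add eight to $U$. We preserve $u_0$ and the positivity of $\Delta_1$. We also preserve the positivity of $\Delta_2$ if it holds.

Add a constant so that $s_0\ge1$ for all inputs. Choose $h\in S$ of largest Euclidean norm, and put $S'=S\setminus\{h\}$. Choose a positive integer $j$ for which $H=\{jh,\dots,(j+7)h\}$ misses $V\cup\Lambda$. For large $A$ and small $\eta>0$, do the following.

1. Apply the filter equal to $1$ at $0$, to $A$ at $\pm h$, to $\eta$ on $\pm S'$, and to $\eta^2$ on the rest of $V$.
2. Apply $\sigma$ to the imaginary part.
3. Apply the filter with the reciprocal values on $V$, the value $-i$ on $\pm H$, and zero elsewhere.

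The new sets are $U\cup H$, $S'$ and $V\cup\pm H$. The real part is restored exactly at the frequencies in $V$.

Put $\ell=s_0+As_{\{h\}}$. Since $s_0\ge1$, the set $\{|\ell|\le t\}$ has measure $O(\sqrt t)$ as $t\to0$, uniformly in the input. After the second operation, the imaginary part is therefore

$$\sigma(\ell)+\eta\,s_{S'}\mathbf 1_{\ell>0}+O(\eta^{3/2})\quad\text{in }L_1.$$

The frequencies of $\sigma(\ell)$ lie in $\mathbb Zh$, which misses $S'$ by the choice of $h$. As $\eta\to0$, the new $u_H$, $s_0$ and $s_{S'}$ thus converge uniformly on $X$ to

$$\sigma(\ell)_H,\qquad\sigma(\ell)_0,\qquad(s_{S'}\mathbf 1_{\ell>0})_{S'}.\tag{10}$$

By compactness, it is enough to prove positivity for these limits.

For fixed $\ell$, the last expression in (10) is an injective linear function of $s_{S'}$. Indeed, if it vanishes, pairing it with $s_{S'}$ shows that this trigonometric polynomial vanishes on the nonempty open set $\{\ell>0\}$.

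Let $\bar s=\max_Xs_0$. Suppose the limiting $\Delta_1$ vanishes at a pair. Lemma 3, in the variable $2\pi h\cdot x$, leaves two cases.

- If $\ell=\tilde\ell$, injectivity shows that the old $\Delta_1$ vanishes, which is impossible.
- If $\ell,\tilde\ell\ge0$, then (10) leaves $s_0$ and $s_{S'}$ unchanged, and $\|s_{\{h\}}\|,\|\tilde s_{\{h\}}\|\le\bar s/A$. The old $\Delta_1$ is then at most $2\bar s/A$. This is impossible for large $A$, since it has a positive minimum on $Z_\gamma$.

Now suppose that the old $\Delta_2$ is positive and the limiting $\Delta_2$ vanishes at a pair. Injectivity gives $s_{S'}=\tilde s_{S'}=0$. By Lemma 3, either the old $\Delta_1$ vanishes, or the old $\Delta_2$ is at most $2\bar s/A$. Both are impossible for large $A$. This completes the step.

*Starting positivity of $\Delta_2$.* If $U=\emptyset$, then $\Delta_1>0$ on $Z_\gamma$ implies $\Delta_2>0$ there. To see this, let $f$ have distance at least $\gamma$ from the constants. Since $\hat f(0)$ is the average of the translates of $f$, some $x$ has $(f,\tau_xf)\in Z_\gamma$. The two states are translates of each other and have the same means. So $\Delta_1>0$ forces $s_S\ne0$ for the input $f$.

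*Three rounds.* A round repeats the step until $S$ is empty.

Start with the state $f$ and $U=S=R\cap\mathbb Z^d_+$, for which $\Delta_1>0$, and perform a round.

Multiply the state by $i$ and exchange $U$ and $S$. Now $U$ is empty, so both $\Delta_1$ and $\Delta_2$ are positive. After a second round, $\Delta_2>0$ says that $u_0+u_U$ alone separates the pairs in $Z_\gamma$.

Replace the state by $i(u_0+u_U)$, using three elementary maps. Exchange $U$ and $S$ again, and perform a third round. The real part now has mean zero throughout, so $u_U$ alone separates the pairs. We output $u_U$.

There are $O(|R|)$ steps in all, and $|V|=O(|R|)$ throughout. ∎

### A.3. Proof of Proposition 1

**Proof.** We construct $\Psi$ with error at most $8\delta$, which suffices. Put $G=2\sum_{k\in\Lambda}\operatorname{Re}g_k$. Then $g_k(f)$ is the $k$-th Fourier coefficient of $x\mapsto G(\tau_xf)$, and $G$ vanishes at constants. In particular, the case $R=\{0\}$ is trivial.

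*Step 1: change of coordinates.* Choose $\gamma$ so that $|G(f)-G(\tilde f)|\le\delta$ outside $Z_\gamma$. Let the first layer compute $\Pi_Rf$, so that we may assume $f\in X$. Then apply Lemma 4. Since elementary maps commute with translations, $\xi_h(\tau_xf)=\xi_h(f)e_h(x)$. In particular, $\xi(0)=0$.

Write $|\xi|_1=\sum_h|\xi_h|$. By compactness of $Z_\gamma$, some $B_1>0$ satisfies

$$|G(f)-G(\tilde f)|\le\delta+B_1|\xi(f)-\xi(\tilde f)|_1\quad\text{on }X^2.$$

The function $G_1(z)=\min_{f\in X}(G(f)+B_1|z-\xi(f)|_1)$ is $B_1$-Lipschitz. It satisfies $|G_1\circ\xi-G|\le\delta$, and so $|G_1(0)|\le\delta$. With

$$G_2(z)=\frac{G_1(z)-G_1(0)}{|z|_1+\delta/B_1},$$

we obtain

$$\Big|G(f)-\sum_{h\in U}|\xi_h(f)|\,G_2(\xi(f))\Big|\le3\delta.\tag{11}$$

Identify $\xi\in\mathbb C^U$ with $y\in\mathbb R^D$, where $D=2|U|$. Put $Y=\xi(X)$ and $y(x)=\xi(\tau_xf)$. In Steps 2 and 3 we fix $h\in U$ and treat one term of (11). We write $\xi_h=\rho e^{i\theta}$.

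*Step 2: two ReLUs with oscillating arguments.* Apply Lemma 2 to $G_2$ on $Y$, obtaining $B$ and $\Theta$. For positive integers $m\equiv1\pmod4$ and $|z|<1$,

$$\frac{\pi m}{2\pi}\int_0^{2\pi}\mathbf 1_{\cos\psi+z>0}\cos(m\psi)\,d\psi=\cos(m\arcsin z).\tag{12}$$

With $z=\Theta/m$, the right side tends uniformly to $\cos\Theta$ as $m\to\infty$. Define

$$p=\cos\psi+\frac{\Theta(y,t)}m,\qquad\Omega(y,t,\psi)=\frac{\pi mB}\eta\big[\sigma(p+\eta\rho\cos m\psi)-\sigma(p)\big].$$

As $\eta\to0$, this converges to $\pi mB\rho\cos(m\psi)\mathbf 1_{p>0}$ in $L_1(d\psi)$, uniformly in $y$ and $t$. Choose first $B$ and $\Theta$, then $m\ge5$, then $\eta$. By (12), we can make the mean of $\Omega$ over $(t,\psi)$ differ from $\rho G_2(y)$ by at most $\delta/|U|$ on $Y$.

Now substitute

$$t(x)=N_1(2\pi h\cdot x+\theta),\qquad\psi(x)=N_2t(x),$$

with $N_1$ even and $N_2$ odd, and let $\Omega_h(x)=\Omega(y(x),t(x),\psi(x))$. If $\rho=0$, then $\Omega_h=0$ for any choice of $\theta$.

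Approximate $\Omega$ uniformly by a finite sum $\sum_{a,a'}Q_{a,a'}(y)e^{i(at+a'\psi)}$ with polynomial coefficients. The frequencies of $Q_{a,a'}(y(x))$ lie in a fixed finite set, and the exponential shifts them by $(a+a'N_2)N_1h$. For large $N_2$ and $N_1$, only the term $(a,a')=(0,0)$ contributes at frequencies in $\Lambda$. That term approximates the mean of $\Omega$. Hence, for all large $N_1$ and $N_2$,

$$\Big|\hat\Omega_h(k)-\int\rho\,G_2(y(x))e_{-k}(x)\,dx\Big|\le\frac{2\delta}{|U|}\qquad(k\in\Lambda,\ f\in X).\tag{13}$$

*Step 3: generating the arguments.* Call a filter real if it maps real functions to real functions. For real filters $P,P'$ and real numbers $c,w$, consider the *move*

$$u\mapsto u+(w+P')\sigma(c+Pu)\tag{14}$$

on real states. It is a composition of four elementary maps: apply $v\mapsto v+iPv+ic$, apply $\sigma$ to the imaginary part, apply $v\mapsto(1-iw)v-iP'v$, and take the real part. Its size is $O(1+|\operatorname{supp}P|+|\operatorname{supp}P'|)$.

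In this step $w=0$. We require $N_2>\max_jn_j$. We also take $|N_1h|$ larger than twice the norm of every frequency in $U\cup\Lambda$ and of every frequency used for earlier elements of $U$. The moves below then write only to unused frequencies outside $\pm\Lambda$.

Each $y_j(x)$ with $j\le D$ is the real or imaginary part of some $\xi_{h'}e_{h'}(x)$. It can therefore be read from the state by a real filter with two entries. By (6), two moves applied to $\operatorname{Re}(\xi_he_h)$ store its even harmonics

$$\rho\cos t(x)\qquad\text{and}\qquad\rho\cos m\psi(x)$$

exactly.

Let $z(x)$ be one of the $y_j(x)$ or the constant $1$. For every $\kappa>0$, as $A\to\infty$,

$$\sigma(z+A\rho\cos t)-\sigma(A\rho\cos t)\longrightarrow z\,\mathbf 1_{\cos t>0}\quad\text{in }L_1(\mathbb T^d),$$

uniformly over inputs with $\rho\ge\kappa$. Every odd harmonic of $\mathbf 1_{\cos t>0}$ is nonzero. By the choice of $N_1$, the shifts of the frequencies of $z$ by different multiples of $N_1h$ are disjoint. So, for odd $l\ge3$, two moves of bounded size add to the state an approximation of any prescribed multiple of $z\cos lt$.

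The function $p(y(x),t(x),\psi(x))$ is a sum of $D+3$ such terms. We can thus store, at size $O(D)$, a polynomial $p_A$ that converges to it uniformly in $x$ and over inputs with $\rho\ge\kappa$. Its $O(D)$ frequencies differ from those of the two stored harmonics. Put

$$T_h=\frac{\pi mB}\eta\big[\sigma(p_A+\eta\rho\cos m\psi)-\sigma(p_A)\big].$$

For $\rho<\kappa$ we have no control of $p_A$. However, $\sigma$ is $1$-Lipschitz, so $|T_h|$ and $|\Omega_h|$ are both at most $\pi m|B|\kappa$ for these inputs. Choosing $\kappa$ small and then $A$ large gives

$$\|T_h-\Omega_h\|_\infty\le\delta/|U|\quad\text{for all }f\in X.\tag{15}$$

*Step 4: summation.* Carry out Steps 2 and 3 for each $h\in U$ in turn, and fix all their parameters. After each, insert two moves (14) with $P'=0$ and $w=\pm\varepsilon\pi mB/\eta$, whose filters $P$ read the two arguments in $T_h$. Here $\varepsilon>0$ is a new parameter, common to all $h$. The total size is $O(|U|^2)=O(|R|^2)$.

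The Fourier coefficients of the state on $\Lambda$ start at zero, and only the inserted moves change them. All moves are Lipschitz in the supremum norm. Hence each state differs from its value at $\varepsilon=0$ by $O(\varepsilon)$, uniformly on $X$. The final state $u$ therefore satisfies

$$\varepsilon^{-1}\hat u(k)=\sum_{h\in U}\hat T_h(k)+O(\varepsilon),\qquad k\in\Lambda.$$

By (11), (13) and (15), this is within $7\delta$ of $g_k(f)$ for small $\varepsilon$.

In the last layer take $P_L=\varepsilon^{-1}\mathbf 1_\Lambda$, $w_L=c_L=0$ and $w'=\delta$. The skip connection gives $\widehat{\Psi(f)}(0)=w'\hat f(0)$ and changes each other coefficient by at most $\delta$. The total size is at most $C|R|^2+|\Lambda|$. ∎
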